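# Eliciting Thinking Hierarchy When Experts Are Rarer Than Slips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Li, Zhang, Huang and Wu rank a crowd's answers by sophistication, using each respondent's answer and her guess at what others answer. Their method lets a handful of experts outrank a large majority. However, its recovery guarantees need every thinking type to own an answer that no other type ever gives, even by accident. Can the hierarchy be learned when the accidents outnumber the experts? We assume that each of $k$ types has its own intended answer, slips to other answers with probability at most $\varepsilon$, and predicts its own type with positive probability. We give 1) an algorithm that, for every acyclic prediction graph and almost all prediction probabilities, tolerates a slip rate *independent of the type shares*, and a variant that does so for all transitive hierarchies; 2) a proof that their worst-case tolerance is optimal up to a factor $O(k^2)$, and that no algorithm covers both classes; 3) sample bounds whose dependence on the slip rate and on the size of the rarest type is optimal.

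## 1 Introduction

A crowd can contain the right answer even when almost nobody in it gives that answer. Kong et al. [1] ask each respondent for her own answer and for an answer she expects from other people. They assume that sophisticated respondents can imitate naive ones, but not conversely. They then order the answers so that the table of answer-prediction pairs is as nearly upper-triangular as possible. In one study, this correctly places an answer with 3 supporters above an answer with 74.

At that scale, accidents matter. Consider a synthetic crowd for the circle problem of [1], whose correct answer is "4". Ten experts intend to answer "4", 600 people intend "3", and 400 intend "6". To predict, half of the experts imitate the "3" type, half of the "3" type imitate the "6" type, and everyone else reruns her own reasoning. The only noise is that the reasoning of the "6" type ends in "4" one time in ten. The expected table is:

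| | predicts 4 | predicts 3 | predicts 6 |
|---|---|---|---|
| **answers 4** | 9 | 5 | 36 |
| **answers 3** | 30 | 300 | 270 |
| **answers 6** | 36 | 0 | 324 |

Only ten of the fifty people who answer "4" are experts. The "3" type also appears to know about "4", because it reproduces the slips of the type it imitates. Plurality and the default algorithm of [1] both rank "3" first, and more responses would not help.

**Key question.** Is there a positive slip rate at which the thinking hierarchy can be learned *however rare some types are*, without knowing where the slips go?

**Our approach.** Slips can change the entries that belong to a rare type beyond recognition. However, they change each $j\times j$ minor of the table by only a small fraction of the largest $j\times j$ minor. Gaussian elimination computes ratios of minors. We therefore eliminate the answers from the largest to the smallest, record what each still predicts when it is eliminated, and sort using these records.

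**Example 1.1 (The circle problem with slips).** Pivoting on the largest diagonal entry, 324, leaves the matrix $\begin{bmatrix}5&5\\0&300\end{bmatrix}$ on the answers (4, 3). The slips have disappeared. With thresholds $\tau=1/4$ and $\lambda=0$, both algorithms of Section 2.3 output $4\to3\to6$.

Our results assume one intended answer per type and positive self-prediction.

- **Almost every hierarchy can be learned.** A slip rate of $\gamma/(256k^2\kappa)$ is tolerable (Theorem 2.7). The margin $\gamma$ and the condition number $\kappa$ depend only on the prediction probabilities, and the margin is positive for almost all of them. On transitive graphs, a lower bound on the edge weights can replace the margin.
- **This tolerance is nearly optimal.** For $k\ge3$ and $\gamma<1/4$, no algorithm tolerates $4\gamma/\kappa$ in the worst case (Theorem 3.2). The algorithms of [1] have no share-independent tolerance on any hierarchy with three levels (Proposition 3.1).
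- **Not all hierarchies can be learned at once.** At arbitrarily small slip rates, a chain and a complete hierarchy can produce identical data, with the bottom type of one being the top type of the other (Theorem 3.3).
- **Few experts are needed.** Suppose every type has size at least $\mu$, the slip rate is tolerable, and the other parameters are fixed. Then $O((\mu+\varepsilon)/\mu^2)$ respondents suffice. If no type is larger than a type it predicts, $O((\mu+\varepsilon^2)/\mu^2)$ suffice. Both rates are optimal already for three types (Theorems 2.8 and 3.5).

### 1.1 Related work

**Aggregation with predictions.** Prelec, Seung and McCoy [2] use predicted vote shares to recover minority answers. Chen, Mueller-Frank and Pai [3] aggregate higher-order beliefs and allow errors in the reported probabilities. Both seek an unknown state rather than an order on types. The closest work is [1], whose model we use. It proves recovery when the types have disjoint sets of answers, and uniqueness when each type has an exclusive answer. Slips can destroy both conditions.

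**Levels of reasoning.** In level-$k$ models, a player reasons about the level just below hers [4]. In cognitive hierarchy models, she reasons about all lower levels [5]. Our chains and complete hierarchies are their analogues with self-prediction. Kong and Schoenebeck [6] assume a transitive order of expertise, an assumption that [1] drops. Corollary 3.4 shows what transitivity buys in the presence of slips.

**Latent factor models.** Robust separable factorization [7, 8] handles additive noise that is small compared with the signal of each component. Here the contamination of a rare type can exceed its signal by any factor. Three conditionally independent observations identify latent classes under weak conditions [9], but we observe only two per respondent.

**Elimination.** We borrow two ideas from numerical linear algebra: multiplicative perturbations preserve small scales [10], and pivoted elimination can be analyzed through minors [11]. The description of elimination by paths goes back to Rose and Tarjan [12]. Our margin is an analogue of strong faithfulness in causal discovery [13]. Our variant orders a digraph by quicksort, as in [14].

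## 2 Learning Thinking Hierarchy with Slips

Section 2.1 adds slips to the model. Section 2.2 analyzes elimination. Sections 2.3 and 2.4 recover the hierarchy from the exact distribution and from samples.

### 2.1 Thinking hierarchy with slips

Let $A$ be a set of $m$ answers. We name each type by its intended answer, so the types form an unknown subset $T\subseteq A$, of size $k$. Answers outside $T$ occur only by accident.

**Answers.** Type $t$ has an oracle whose output distribution is row $t$ of a row-stochastic $T\times A$ matrix $W$. The *slip rate* is at most $\varepsilon$ if $W_{tt}\ge1-\varepsilon$ for all $t$. The remaining probability may go anywhere.

**Predictions.** A respondent has type $s$ with probability $p_s$, the *share* of that type, and answers by running oracle $s$. With probability $p_{s\to t}$, she predicts by an independent run of oracle $t$. Put $\Lambda_{st}=p_sp_{s\to t}$. As in [1], her answer and prediction have joint distribution
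$$M=W^\top\Lambda W.$$
We call $(T,\Lambda,W)$ a *crowd*. Its *prediction graph* has an edge $s\to t$ when $s\ne t$ and $\Lambda_{st}>0$.

**Assumption 2.1.** The prediction graph is acyclic, and $d_t:=\Lambda_{tt}>0$ for every type $t$.

Acyclicity is the triangularity assumption of [1]. A positive diagonal is also used in the uniqueness proof there. A *valid hierarchy* is a list of $T$ in which every edge points downward. An algorithm is *correct* if it outputs one, which includes finding $T$.

We call $d_t$ the *size* of type $t$, and we call
$$U_{st}=\Lambda_{st}/d_s=p_{s\to t}/p_{s\to s}$$
the *weight* of $s\to t$. The matrix $U$ does not depend on the shares, and all its principal minors equal 1. Throughout, $\kappa\ge1$ bounds the absolute values of all minors of $U$. In particular, $d_t\le p_t\le k\kappa d_t$.

**Definition 2.2 (Net weight).** Let $H\subseteq T$, and let $s,t\in T\setminus H$ be distinct. An *$H$-path* is a directed path whose interior vertices, if any, lie in $H$. The net weight from $s$ to $t$ is
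$$u^H_{st}=\sum_{H\text{-paths }s=v_0\to\cdots\to v_\ell=t}(-1)^{\ell-1}\,U_{v_0v_1}\cdots U_{v_{\ell-1}v_\ell}.$$

Write $Hs$ for the list $H$ followed by $s$. Since $U_{H,H}-I$ is nilpotent, expanding $U_{H,H}^{-1}$ as a finite geometric series gives
$$u^H_{st}=U_{st}-U_{s,H}U_{H,H}^{-1}U_{H,t}=\det U_{Hs,Ht}.\tag{1}$$

**Definition 2.3 (Two classes of crowds).** Let $0<\gamma\le1$. A crowd has *margin* $\gamma$ if $|u^H_{st}|\ge\gamma$ whenever there is an $H$-path from $s$ to $t$. It is *$\gamma$-transitive* if its graph is transitive and every edge has weight at least $\gamma$.

**Claim 2.4.** On every acyclic graph, almost every choice of positive edge weights has a positive margin. If at most one directed path joins any two vertices, every choice does.

*Proof.* Different paths give different monomials. So each of the finitely many relevant net weights is a nonzero polynomial in the edge weights. In the second case it is a single monomial. ∎

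The exceptional weights include a natural case. If every type predicts uniformly among itself and all lower types, then $u^{\{h\}}_{st}=1-1\cdot1=0$ whenever $s\to h\to t$. The transitive class covers this case.

### 2.2 Pivoted elimination

**Elimination.** The input is an $A\times A$ matrix $X$ and thresholds $\tau\in(0,1/2]$ and $\lambda\ge0$. Start with $R=X$. While some diagonal entry of $R$ exceeds $\lambda$:

1. Take as the next *pivot* an answer $h$ that maximizes $R_{hh}$.
2. Record an *arrow* $h\Rightarrow a$ for every remaining $a\ne h$ with $|R_{ha}|>\tau R_{hh}$.
3. Replace each $R_{ab}$ with $a,b\ne h$ by $R_{ab}-R_{ah}R_{hb}/R_{hh}$, and delete row and column $h$.

Finally, discard the answers that were never pivots, together with the arrows into them. Denote the pivots by $h_1,h_2,\dots$ and put $H_i=\{h_1,\dots,h_i\}$.

For the analysis, extend $\Lambda$ by zeros to an $A\times A$ matrix. Extend $W$ to an $A\times A$ matrix $N$ by rows of the identity. Then $M=N^\top\Lambda N$. The remaining proofs are in Appendix A.

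**Lemma 2.5 (Slips nearly preserve minors).** Suppose all $j\times j$ minors of an $A\times A$ matrix $Y$ have absolute value at most $B$. Then corresponding $j\times j$ minors of $N^\top YN$ and $Y$ differ by at most $(e^{4k\varepsilon}-1)B$.

Sort the sizes as $d_{(1)}\ge\dots\ge d_{(k)}$, and fix $\mu\in[0,d_{(k)}]$. Put
$$d_{(k+1)}=\mu,\qquad\Delta_j=d_{(1)}\cdots d_{(j)},\qquad\theta=\frac{\tau}{8k}.$$
Call $X$ *accurate* if, for every $j\le k+1$, corresponding $j\times j$ minors of $X$ and $\Lambda$ differ by at most $\theta\Delta_j$.

**Lemma 2.6 (Elimination reads the net weights).** If $X$ is accurate and $\lambda=\mu/2$, then the set of pivots is $T$. For $i<j$, the arrow $h_i\Rightarrow h_j$ is absent if $u^{H_{i-1}}_{h_ih_j}=0$, and present if $|u^{H_{i-1}}_{h_ih_j}|\ge2\tau$.

### 2.3 Inferring the hierarchy from $M$

Arrows only run from earlier pivots to later ones. An edge from a rare expert to a common type is never recorded, so an arbitrary order consistent with the arrows need not be valid. The following rules also make use of the absence of arrows.

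**Ranking algorithm (default).** Run elimination. Insert the pivots into an initially empty list, from last to first. Place $h_i$ immediately above the highest answer to which it has an arrow. If it has no arrows, place it at the bottom.

**Ranking algorithm (variant).** Run elimination and sort the set of pivots recursively. To sort a nonempty set $S$, let $h$ be its earliest pivot. Put $S^-=\{t\in S:h\Rightarrow t\}$ and $S^+=S\setminus(S^-\cup\{h\})$. Output the sorted $S^+$, then $h$, then the sorted $S^-$.

Both algorithms use $O(m^3)$ arithmetic operations.

**Theorem 2.7.** Let $0<\tau\le1/2$. Consider a crowd with arbitrary positive shares and slip rate at most
$$\varepsilon\le\frac{\tau}{128k^2\kappa}.$$
On input $M$ with $\lambda=0$:

(a) the set of pivots is $T$, and every arrow $s\Rightarrow t$ comes from a directed path from $s$ to $t$;

(b) if the crowd has margin $2\tau$, the default algorithm is correct;

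(c) if the crowd is $2\tau$-transitive, the variant is correct.

Taking $\tau=\gamma/2$ gives the tolerance $\gamma/(256k^2\kappa)$. A requester who knows only a bound $\varepsilon>0$ on the slip rate can take $\tau=\sqrt\varepsilon$. This works whenever $\sqrt\varepsilon\le\min\{\gamma/2,\ 1/(128k^2\kappa)\}$.

### 2.4 A finite sample as a proxy for $M$

Let $\widehat M$ be the empirical distribution of the reports of $n$ independent respondents, each giving one prediction. Call a crowd a *pyramid* if $d_s\le d_t$ for every edge $s\to t$. The crowd in the introduction is a pyramid.

**Theorem 2.8.** Assume the hypotheses of Theorem 2.7, and suppose all sizes are at least $\mu>0$. On input $\widehat M$ with $\lambda=\mu/2$, conclusions (a)–(c) hold with probability at least $1-\delta$ provided
$$n\ge C\,\frac{k^7\kappa^3}{\tau^2}\cdot\frac{\mu+\varepsilon_*}{\mu^2}\,\ln\frac{2m}{\delta}.$$
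Here $C$ is an absolute constant, $\varepsilon_*=\varepsilon$ in general, and $\varepsilon_*=\varepsilon^2$ for pyramids.

Fix the other parameters. In a pyramid, tolerable slip rates up to $\sqrt\mu$ then cost only a constant factor: $O(1/\mu)$ respondents suffice. If the experts have size $\mu$, such a sample contains a bounded expected number of them. It may contain on the order of $\mu^{-1/2}$ people who give the experts' answer by accident.

## 3 Limits

### 3.1 Ranking by the Frobenius norm

The algorithm $AR$ of [1] orders the answers to minimize the sum of squares below the diagonal of $M$. Its variant $AR^+$ minimizes $\|M-\widetilde W^\top\widetilde\Lambda\widetilde W\|_F^2$ over non-negative upper-triangular $\widetilde\Lambda$ and weighted hard clusterings $\widetilde W$, and ranks the answers cluster by cluster [1, Lemma 2.8]. We let it search over all such clusterings.

Any acyclic graph with a two-edge path has a path $r\to h\to x$ in which $r$ has no incoming edge.

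**Proposition 3.1.** Fix such a path, and let $A=T$. Suppose oracle $x$ outputs $r$ with probability $\varepsilon\in(0,1)$, and there are no other slips. If $3p_r<\varepsilon\Lambda_{hx}$, then both $AR$ and $AR^+$ rank $h$ above $r$ on input $M$.

Thus, at any positive slip rate, both fail once type $r$ is rare enough.

### 3.2 Limits for every algorithm

**Theorem 3.2 (The tolerance is nearly optimal).** Let $k\ge3$, $0<\gamma<1/4$ and $\kappa\ge1$. There are two crowds with $k$ types, the same $M$, and no common valid hierarchy. Both have margin $\gamma$, are $\gamma$-transitive, have minors of $U$ bounded by $\kappa$, and have slip rate at most $4\gamma/\kappa$.

In this construction one type has self-prediction probability of order $1/\kappa$. So the worst-case tolerance must vanish as self-prediction does. The next result shows that the two classes cannot be merged, even with well-behaved weights.

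**Theorem 3.3 (A chain can imitate a complete hierarchy).** For every $\varepsilon>0$ there are two crowds on $\{h,x,y\}$ with the same $M$, slip rate at most $\varepsilon$, and minors of $U$ bounded by 2, such that:

- the first is the chain $h\to x\to y$ and has margin $1/2$;
- the second has edges $y\to h$, $h\to x$ and $y\to x$, and is 1-transitive.

Type $y$ is the least sophisticated in the first crowd and the most sophisticated in the second.

Call a family of acyclic graphs *learnable* if for all $k,\gamma,\kappa$ there are an $\varepsilon>0$ and an algorithm with the following property. Given $M$, it is correct on every $k$-type crowd whose graph is in the family, with edge weights at least $\gamma$, minors of $U$ bounded by $\kappa$, and slip rate at most $\varepsilon$.

**Corollary 3.4.** Suppose a family of acyclic graphs is closed under relabeling and vertex deletion, and contains the complete acyclic graph on three vertices. It is learnable if and only if all its graphs are transitive.

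*Proof.* Sufficiency is Theorem 2.7(c). A non-transitive acyclic graph contains an induced three-vertex chain, so necessity follows from Theorem 3.3. ∎

**Theorem 3.5 (The sample rates are optimal).** Let $0<\mu\le1/10$, $0\le\varepsilon<1/2$ and $0<\delta<1/4$. Consider three-type crowds with sizes at least $\mu$, slip rate at most $\varepsilon$ and $\kappa=1$, which have margin $1/2$ and are $\frac12$-transitive. An algorithm that is correct on each of them with probability at least $1-\delta$ needs
$$n\ge\frac{\mu+\varepsilon}{8\mu^2}\ln\frac1{4\delta}$$
respondents. If only pyramids are considered, the bound holds with $\varepsilon^2$ in place of $\varepsilon$.

## 4 Discussion

In this model, the rarity of experts affects how many respondents are needed. It does not limit the slip rate that can be tolerated, provided the hierarchy has a positive margin or is transitive. Some structural assumption is unavoidable: Theorem 3.3 shows that the data cannot always decide between these two.

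We have not tested the algorithms on survey data, and the constants we prove are conservative. The results do not cover types that never predict themselves, or types with several intended answers. It remains open to close the factor $k^2$ between Theorems 2.7 and 3.2, and to classify the learnable families that omit the complete three-vertex graph.

## References

[1] Y. Kong, Y. Li, Y. Zhang, Z. Huang, J. Wu. Eliciting thinking hierarchy without a prior. arXiv:2109.10619.

[2] D. Prelec, H. S. Seung, J. McCoy. A solution to the single-question crowd wisdom problem. *Nature* 541, 2017.

[3] Y.-C. Chen, M. Mueller-Frank, M. M. Pai. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.

[4] R. Nagel. Unraveling in guessing games: an experimental study. *American Economic Review* 85, 1995.

[5] C. Camerer, T.-H. Ho, J.-K. Chong. A cognitive hierarchy model of games. *Quarterly Journal of Economics* 119, 2004.

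[6] Y. Kong, G. Schoenebeck. Eliciting expertise without verification. *EC*, 2018.

[7] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.

[8] N. Gillis, S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. arXiv:1208.1237.

[9] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 2009.

[10] S. Eisenstat, I. Ipsen. Relative perturbation techniques for singular value problems. *SIAM Journal on Numerical Analysis* 32, 1995.

[11] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, Z. Drmač. Computing the singular value decomposition with high relative accuracy. *Linear Algebra and its Applications* 299, 1999.

[12] D. Rose, R. Tarjan. Algorithmic aspects of vertex elimination on directed graphs. *SIAM Journal on Applied Mathematics* 34, 1978.

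[13] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41, 2013.

[14] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM* 55, 2008.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A Proofs

### Proof of Lemma 2.5

Write column $a$ of $N$ as $e_a+f_a$, where $e_a$ is a standard basis vector. The matrix $N-I$ has at most $k$ nonzero rows, each of $\ell_1$-norm at most $2\varepsilon$. Hence $\sum_a\|f_a\|_1\le2k\varepsilon$.

The minor of $N^\top YN$ on rows $I$ and columns $J$ is
$$\det\big[(e_a+f_a)^\top Y(e_b+f_b)\big]_{a\in I,\,b\in J}.$$
It is linear in each of the $2j$ vectors shown. Expand every $f_a$ and $f_b$ in the standard basis. The term that uses no $f$ is $\det Y_{I,J}$. Every other term is a coefficient times either zero or a signed $j\times j$ minor of $Y$. The absolute values of these coefficients sum to
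$$\prod_{a\in I}(1+\|f_a\|_1)\prod_{b\in J}(1+\|f_b\|_1)-1\le e^{4k\varepsilon}-1.\qquad∎$$

### Proof of Lemma 2.6

After the pivots $H$ have been eliminated, $R$ is a Schur complement of $X$. Thus
$$R_{ab}=\det X_{Ha,Hb}\big/\det X_{H,H}.\tag{2}$$
Put $d_a=0$ for $a\notin T$, and $d_H=\prod_{a\in H}d_a$. By acyclicity, $\det\Lambda_{H,H}=d_H$.

We show by induction on $i\le k$ that $i$ pivots are taken and that
$$d_{H_i}\ge(1-2i\theta)\Delta_i.\tag{3}$$
We have $2k\theta\le1/8$ and $\theta\le1/16$. So any $i$-element set $H_i$ satisfying (3) lies in $T$ and, by accuracy, satisfies
$$d_{H_i}\ge\tfrac78\Delta_i,\qquad\tfrac34\Delta_i\le\det X_{H_i,H_i}\le\tfrac98\Delta_i.\tag{4}$$

The case $i=0$ is trivial. Suppose (3) holds for some $i<k$. One of the $i+1$ largest types, say $t$, lies outside $H_i$. Hence $d_{H_it}\ge(1-2i\theta)\Delta_{i+1}$.

Let $h$ maximize the diagonal of $R$. By (2) and (4), it maximizes $\det X_{H_ia,H_ia}$ over the remaining answers $a$. Applying accuracy twice gives
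$$d_{H_ih}\ge d_{H_it}-2\theta\Delta_{i+1},$$
which is (3) for $i+1$. By (2) and (4), $R_{hh}\ge\frac23d_{(i+1)}>\mu/2$. So $h$ is indeed taken as a pivot, completing the induction.

It follows that $H_k=T$. All minors of $\Lambda$ of order $k+1$ vanish. So every remaining diagonal entry is at most $\theta\Delta_{k+1}/(\frac34\Delta_k)\le\mu/2$, and elimination stops.

Finally, let $i<j$, $H=H_{i-1}$ and $u=u^H_{h_ih_j}$. When $h_i$ is chosen,
$$\frac{R_{h_ih_j}}{R_{h_ih_i}}=\frac{\det X_{Hh_i,Hh_j}}{\det X_{H_i,H_i}}.$$
By (1), the numerator is within $\theta\Delta_i$ of $d_{H_i}u$. If $u=0$, the ratio has absolute value at most $\frac43\theta<\tau$. If $|u|\ge2\tau$, it has absolute value at least $\frac89(\frac74\tau-\frac18\tau)>\tau$. ∎

### Proof of Theorem 2.7

Take $\mu=0$. The $j\times j$ minors of $\Lambda$ have absolute value at most $\kappa\Delta_j$ for $j\le k+1$. We have $4k\varepsilon\le\theta/(4\kappa)$, and $e^z-1\le2z$ on $[0,1]$. So $M$ is accurate by Lemma 2.5. The rest of the proof uses only the conclusion of Lemma 2.6.

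**(a)** The pivots form $T$. An arrow requires a nonzero net weight, and hence a path.

**(b)** By the margin assumption, for $i<j$ the arrow $h_i\Rightarrow h_j$ is present exactly when there is an $H_{i-1}$-path from $h_i$ to $h_j$. We prove the following by downward induction on $i$:

> After $h_i$ is inserted, any two members $s,t$ of the list with an $H_{i-1}$-path from $s$ to $t$ appear with $s$ above $t$.

This is trivial for $i=k$. For $i<k$ there are three cases.

- Neither $s$ nor $t$ is $h_i$. The path is also an $H_i$-path, so $s$ was already above $t$.
- $s=h_i$. Then $h_i\Rightarrow t$, so $h_i$ is inserted above $t$.
- $t=h_i$. If $h_i$ has no arrows, it goes to the bottom. Otherwise it is inserted immediately above some $g$ with $h_i\Rightarrow g$. Join the $H_{i-1}$-paths from $s$ to $h_i$ and from $h_i$ to $g$. By acyclicity, $s\ne g$ and the result is an $H_i$-path. So $s$ was above $g$, and it is now above $h_i$.

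For $i=1$, the statement says that every edge points downward.

**(c)** Call $S\subseteq T$ *convex* if every directed path between two members of $S$ stays in $S$. We show by induction on $|S|$ that the variant sorts every convex set correctly. This suffices because $T$ is convex.

Let $h=h_i$ be the earliest pivot in $S$. Then $S$ is disjoint from $H_{i-1}$. By convexity, the only possible $H_{i-1}$-path from $h$ to another $t\in S$ is a single edge, so $u^{H_{i-1}}_{ht}=U_{ht}$. This is either zero or at least $2\tau$. Hence $S^-$ is exactly the set of out-neighbors of $h$ in $S$, and no edge goes from $h$ to $S^+$.

Acyclicity excludes edges from $S^-$ to $h$. Transitivity excludes edges from $S^-$ to $S^+$. Thus no edge within $S$ goes backward in the order $S^+,h,S^-$. It follows that $S^+$ and $S^-$ are convex, and the induction hypothesis applies to both. ∎

### Proof of Theorem 2.8

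It suffices to show that $\widehat M$ is accurate with probability at least $1-\delta$. Put $\bar d_a=\max\{d_a,\mu\}$ and $\bar d_I=\prod_{a\in I}\bar d_a$. Then $\bar d_I\le\Delta_j$ when $|I|=j\le k+1$. Let $\beta=1$ in general, and $\beta=1/2$ for pyramids. Define
$$\xi=\frac{\tau}{128k^3\kappa},\qquad z_{ab}=\xi\,\bar d_a^{\,\beta}\,\bar d_b^{\,1-\beta}.$$

The rows of $N-I$ have $\ell_1$-norm at most $2\varepsilon$, and $\varepsilon\le1/256$. So $V=N^{-1}$ exists, and every entry of $V-I$ has absolute value at most $2\varepsilon/(1-2\varepsilon)\le3\varepsilon$. Define $F=V^\top\widehat MV-\Lambda$, so that
$$\widehat M=N^\top(\Lambda+F)N.$$

**Step 1: if $|F_{ab}|\le z_{ab}$ for all $a,b$, then $\widehat M$ is accurate.** We first claim that
$$|\det\Lambda_{I,J}|\le\kappa\,\bar d_I^{\,\beta}\,\bar d_J^{\,1-\beta}.\tag{5}$$
A nonzero minor has $I,J\subseteq T$ and equals $d_I\det U_{I,J}$, which proves the case $\beta=1$. It also requires a bijection $\pi:I\to J$ with all $\Lambda_{a\pi(a)}>0$. In a pyramid this forces $d_I\le d_J$, which proves the case $\beta=1/2$.

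Let $|I|=|J|=j\le k+1$. Expand $\det(\Lambda+F)_{I,J}$ as a signed sum of products of an $\ell\times\ell$ minor of $F_{I,J}$ and the complementary minor of $\Lambda_{I,J}$. By (5),
$$|\det(\Lambda+F)_{I,J}-\det\Lambda_{I,J}|\le\kappa\Delta_j\sum_{\ell\ge1}\binom j\ell^2\ell!\,\xi^\ell\le\kappa\Delta_j(e^{j^2\xi}-1).$$
Now apply Lemma 2.5 to $Y=\Lambda+F$, with $B=\kappa\Delta_je^{j^2\xi}$. Corresponding minors of $\widehat M$ and $\Lambda$ differ by at most
$$\kappa\Delta_j\big(e^{4k\varepsilon+j^2\xi}-1\big)\le\theta\Delta_j,$$
because $4k\varepsilon$ and $j^2\xi$ are each at most $\theta/(4\kappa)$.

**Step 2: concentration.** The entry $\Lambda_{ab}+F_{ab}$ is the average of $V_{a'a}V_{b'b}$ over the $n$ reports $(a',b')$. Each summand has mean $\Lambda_{ab}$ and absolute value at most 2. If $a'$ is drawn from oracle $s$, then
$$\mathbb E\,V_{a'a}^2\le2W_{sa}+9\varepsilon^2\le3(\mathbf 1[s=a]+\varepsilon).$$
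Given which oracles are run, the two outputs are independent. So the variance of a summand satisfies
$$v_{ab}\le9\sum_{s,t}\Lambda_{st}(\mathbf 1[s=a]+\varepsilon)(\mathbf 1[t=b]+\varepsilon)=9(\Lambda_{ab}+\varepsilon p_a+\varepsilon q_b+\varepsilon^2),$$
where $p_a$ and $q_b$ are the row and column sums of $\Lambda$.

We always have $\Lambda_{ab}\le p_a\le k\kappa\bar d_a$ and $q_b\le1$. Hence $v_{ab}\le18k\kappa(\bar d_a+\varepsilon)$. In a pyramid we also have $q_b\le k\kappa\bar d_b$, and hence $v_{ab}\le18k\kappa(\bar d_a+\bar d_b+\varepsilon^2)$. In both cases,
$$\frac{v_{ab}}{z_{ab}^2}\le\frac{36k\kappa}{\xi^2}\cdot\frac{\mu+\varepsilon_*}{\mu^2},\qquad\frac1{z_{ab}}\le\frac1{\xi\mu}.$$
Bernstein's inequality gives
$$\Pr\big[|F_{ab}|>z_{ab}\big]\le2\exp\!\left(-\frac{nz_{ab}^2}{2v_{ab}+3z_{ab}}\right).$$
For the stated $n$, with $C$ large enough, this is at most $\delta/m^2$. A union bound over $(a,b)$ finishes the proof. ∎

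### Proof of Proposition 3.1

Since $r$ has no incoming edge,
$$M_{hr}=\varepsilon\Lambda_{hx}>3p_r,\qquad M_{rh}=\Lambda_{rh}\le p_r,\qquad M_{rx}=M_{xr}+(1-\varepsilon)\Lambda_{rx}\ge M_{xr}.$$

For $AR$, any order with $r$ above $h$ therefore has loss at least $M_{hr}^2+M_{xr}^2$. Compare this with a valid hierarchy in which $r$ has been moved to just above $x$. The only entries below its diagonal that can be nonzero are $M_{xr}$ and the entries $M_{rb}=\Lambda_{rb}$ with $b$ above $r$. Its loss is at most $p_r^2+M_{xr}^2$, which is smaller.

For $AR^+$, set row $r$ of $\Lambda$ to zero. This subtracts from $M$ a non-negative matrix whose entries sum to $p_r$. What remains is fitted exactly by a hard clustering with the cluster $\{x,r\}$. So the optimal loss is at most $p_r^2$.

Now suppose a fitted matrix $\widetilde M$ ranks $r$ above $h$. If $r$ is in a higher cluster, then $\widetilde M_{hr}=0$. If they share a cluster, then $\widetilde M_{hr}=\widetilde M_{rh}$. In both cases $\widetilde M_{hr}\le\widetilde M_{rh}$, so the loss is at least $(M_{hr}-M_{rh})^2/2>2p_r^2$. Such a fit is not optimal. ∎

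### Proof of Theorem 3.2

From here on, rows and columns are ordered $(h,x,y)$. In this proof and the next, we give unnormalized matrices. To normalize them, divide row $t$ of $W$ by its sum $c_t$, multiply $\Lambda_{st}$ by $c_sc_t$, and rescale $\Lambda$ to have total mass 1. This only rescales $W^\top\Lambda W$ to have total mass 1, and it multiplies $U_{st}$ by $c_t/c_s$.

Put $\alpha=2\gamma$, $K=\kappa/2$ and $\sigma=\alpha/K=4\gamma/\kappa<1$. Take
$$W=\begin{bmatrix}1&0&\sigma\\\sigma&1&0\\0&0&1\end{bmatrix},\qquad\Lambda=\begin{bmatrix}1-\alpha&K&K\\0&1&\alpha\\0&0&(1-\alpha)(1-\sigma^2)\end{bmatrix}.$$
Using $\sigma K=\alpha$, we get
$$W^\top\Lambda W=\begin{bmatrix}1+\sigma^2&K+\sigma&K+\sigma\\\sigma&1&\alpha\\\sigma&\alpha&1\end{bmatrix}.$$
This matrix is unchanged when $x$ and $y$ are exchanged. So the crowd and its mirror image have the same $M$. Their only valid hierarchies are $(h,x,y)$ and $(h,y,x)$, respectively.

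After normalization, the slip rate is below $\sigma$, and
$$U_{hx}=\frac K{1-\alpha},\quad U_{hy}=\frac K{(1-\alpha)(1+\sigma)},\quad U_{xy}=\frac\alpha{1+\sigma},\quad u^{\{x\}}_{hy}=\frac K{1+\sigma}.$$
All four numbers lie in $[\gamma,\kappa]$. They are the only net weights for which a path exists. Up to sign, every minor of $U$ is one of them, 0 or 1. For $k>3$, add isolated types with deterministic oracles to both crowds. ∎

### Proof of Theorem 3.3

Let $\eta=\min\{\varepsilon,1/4\}$ and $\zeta=1-\eta^2$. The two crowds are
$$W=\begin{bmatrix}1&\eta^2&\eta\\0&1&0\\0&0&1\end{bmatrix},\qquad\Lambda=\begin{bmatrix}1&\zeta&0\\0&\eta^2\zeta&\eta^2\zeta\\0&0&(\eta-\eta^2)\zeta\end{bmatrix},$$
$$W'=\begin{bmatrix}1&0&0\\0&1&\eta\\0&\eta&1\end{bmatrix},\qquad\Lambda'=\begin{bmatrix}1&1&0\\0&\eta^2&0\\\eta&\eta-\eta^2&\eta-\eta^2\end{bmatrix}.$$
Direct multiplication gives
$$W^\top\Lambda W=W'^\top\Lambda'W'=\begin{bmatrix}1&1&\eta\\\eta^2&2\eta^2-\eta^4&\eta^2+\eta^3-\eta^4\\\eta&\eta&\eta-\eta^3+\eta^4\end{bmatrix}.$$
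After normalization, both slip rates are at most $\eta$.

The first crowd has weights $U_{hx}=\zeta/(1+\eta+\eta^2)\in[5/7,1]$ and $U_{xy}=1$. So it has margin $1/2$, and its minors are bounded by 1.

The second has weights $U'_{yh}=1/\zeta$, $U'_{hx}=1+\eta$ and $U'_{yx}=1$, all in $[1,5/4]$. Its one other nontrivial minor has absolute value $\eta/(1-\eta)<1$. ∎

### Proof of Theorem 3.5

Let oracles $x$ and $y$ be deterministic. Let oracle $h$ output each of $x$ and $y$ with probability $\varepsilon/2$. For the general bound and the pyramid bound, respectively, take
$$\Lambda=\begin{bmatrix}c&c&c\\0&\mu&\mu/2\\0&0&\mu\end{bmatrix}\qquad\text{and}\qquad\Lambda=\begin{bmatrix}c'&0&0\\\mu&\mu&\mu/2\\\mu&0&\mu\end{bmatrix},$$
where $c=(1-\frac52\mu)/3\ge1/4$ and $c'=1-\frac92\mu\ge1/2$. Both crowds satisfy the hypotheses, and the second is a pyramid.

Compare each crowd with its mirror image under the exchange of $x$ and $y$. The two have no common valid hierarchy. Their distributions $M$ and $M'$ differ only in that the entries $M_{yx}=B$ and $M_{xy}=B+\mu/2$ are exchanged. In the first case $B\ge c\varepsilon/2\ge\varepsilon/8$. In the second, $B\ge c'\varepsilon^2/4\ge\varepsilon^2/8$.

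The Hellinger affinity is
$$\rho=\sum_{a,b}\sqrt{M_{ab}M'_{ab}}=1-\big(\sqrt{B+\mu/2}-\sqrt B\big)^2\ge1-z,\qquad z=\frac{\mu^2}{4B+2\mu}\le\frac12.$$
By Le Cam's inequality [15, Chapter 2], the two error probabilities of any test based on $n$ samples sum to at least $\frac12\rho^{2n}\ge\frac12e^{-4nz}$. The algorithm yields a test for which this sum is at most $2\delta$. Therefore
$$n\ge\frac1{4z}\ln\frac1{4\delta}=\frac{B+\mu/2}{\mu^2}\ln\frac1{4\delta},$$
which gives both bounds. ∎
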